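# LIMIT LAWS AND BERRY–ESSEEN BOUNDS FOR URN MODELS AND STOCHASTIC APPROXIMATION AT NON-STANDARD MONOTONE ROOTS

Claude

*Autonomous unpublished manuscript*

**Key Words:** generalized urn scheme, stochastic approximation, Gibbs distribution, conditional limit theorems, Berry–Esseen bounds.

**ABSTRACT**

Kaniovski and Pflug found the limit law of the Robbins–Monro procedure with steps $a/n$ when the regression function behaves at its root like a power with exponent $\gamma\in(1/2,1)$. We dispense with the power form. Suppose the regression function is equivalent at the root to a nondecreasing function which is continuous there and has an infinite derivative. Suppose the noise is a martingale difference whose conditional variance has a positive limit and which satisfies Lindeberg's condition. Then, given convergence to the root, the law of the $n$-th iterate is uniformly close to an explicit Gibbs distribution. We determine exactly when the rescaled error has a nondegenerate limit law, and we find all such laws.

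We also bound the error of the approximation, for locally monotone regression functions and i.i.d. observations satisfying a third moment condition and a regularity condition. Apart from a localization term, the error is $O(1/(n\ell_n)+n\ell_n^2)$, where $\ell_n$ is the width of the Gibbs distribution. For urn schemes with nonincreasing urn functions and a doubling property, this is the exact order of the largest error over blocks $n\le k\le Mn$. For a power with exponent $\gamma\in(0,1)$ the bound is $n^{-\min(\gamma,1-\gamma)/(1+\gamma)}$. Versions of the general theorems are proved for steps $an^{-\kappa}$, $1/2<\kappa\le1$.

## 1 MOTIVATION AND FORMULATION OF THE PROBLEM

Consider two technologies whose prices depend on their market shares, as in [3, 9]. A buyer compares the price difference with a random personal preference, and so chooses the first technology with a probability $f(x)$ that depends on its share $x$. If many buyers are almost indifferent, a small price advantage moves a disproportionate number of them, and $f$ may have an infinite slope at an equilibrium. Nothing in the model forces this singularity to be a power, or to be alike on the two sides. We want to know how the share is distributed near such an equilibrium, and how accurately this distribution can be described after $n$ purchases.

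The market is a generalized urn scheme [7]. Let $Z_n$ be the proportion of black balls when the urn contains $n-1$ balls, and let the next ball be black with probability $f(Z_n)$. With independent $\tau_n$ uniform on $[0,1]$,

$$Z_{n+1}=Z_n-\frac1n\left[Z_n-1_{\{\tau_n<f(Z_n)\}}\right].\tag{1.1}$$

This is an instance of the Robbins–Monro procedure [12]

$$X_{n+1}=X_n-a_n[g(X_n)+z_n],\qquad a_n=an^{-\kappa},\quad a>0,\quad \tfrac12<\kappa\le1.\tag{1.2}$$

Here $g$ is a Borel function, $X_n$ is adapted to a filtration $\mathcal F_n$, and $z_n$ is $\mathcal F_{n+1}$-measurable with $E(z_n|\mathcal F_n)=0$. We place the root under study at $0$. Other roots are allowed.

Take $\kappa=1$, and let $\sigma^2$ be the variance of the noise at the root. If $g$ is differentiable at $0$ and $2ag'(0)>1$, then $\sqrt nX_n$ is asymptotically normal [4, 13]. Unequal one-sided derivatives produce a non-Gaussian limit on the same scale [8, 10]. Kaniovski and Pflug [9] treated the case

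$$g(x)\sim\alpha_1x^\gamma\quad(x\downarrow0),\qquad g(x)\sim-\alpha_2|x|^\gamma\quad(x\uparrow0),\tag{1.3}$$

with $\alpha_1,\alpha_2>0$. Their Theorem 2.1 states that, for $1/2<\gamma<1$, the limit law of $n^{1/(1+\gamma)}X_n$ has a density proportional to

$$\exp\left\{-\frac{2\alpha_i}{a\sigma^2}\frac{|x|^{1+\gamma}}{1+\gamma}\right\},\qquad i=1\text{ for }x\ge0,\quad i=2\text{ for }x<0.\tag{1.4}$$

They require a polynomial remainder in (1.3), polynomial rates for the regularity of the noise, and moments of an order which tends to infinity as $\gamma\downarrow1/2$. They give no error bound.

Related Gibbs limits are known for diffusions with a time-dependent power drift [5], and for random walks with a critical repelling power drift [11]. For constant steps, non-Gaussian stationary limits at flat minima were observed numerically in [2]. They were proved in [17], in any dimension and without a rate, for drifts that are asymptotically homogeneous of degree at least one. A Wasserstein bound for flat minima is given in [16], conditionally on two conjectures. We know of no earlier error bound for the limit (1.4), and of no description of the regression functions for which a limit exists.

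In this paper we compare $X_n$ with a distribution that varies with $n$. For a small fixed $\delta>0$ put

$$G(x)=\int_0^xg(u)\,du,\qquad \ell_n=\int_{-\delta}^{\delta}e^{-2G(x)/(\sigma^2a_n)}dx,\qquad L_n=\frac{\ell_n}{a_n}.\tag{1.5}$$

Let $F_n$ be the distribution function with density $\ell_n^{-1}e^{-2G/(\sigma^2a_n)}$ on $[-\delta,\delta]$. Thus $\ell_n$ is the width of $F_n$, and $L_n$ is this width measured in steps. Theorem 2.1 justifies the approximation, Theorem 2.2 bounds its error, and Theorem 2.3 identifies the possible limit laws. Section 3 gives matching lower bounds for urns.

The use of nearly stationary distributions goes back to Kersting [10] and to [9]. Those proofs add up the one-step errors in the supremum norm. We add them up along an auxiliary chain which runs backwards in time, an approximate form of Siegmund's dual [14]. This chain is repelled by the root, so few errors are collected. The bound on its occupation measure plays the part that gradient bounds play in Stein's method for stationary distributions [1].

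## 2 LIMIT THEOREMS AND ERROR BOUNDS FOR THE ROBBINS–MONRO PROCEDURE

We begin with the occupation bound. It is a discrete version of the usual estimate of local time by Tanaka's formula. Throughout, $c$ and $C$ are positive constants which may change from line to line. Put

$$\|\varphi\|_*=\sum_{i\in\mathbf Z}\sup_{[i,i+1]}|\varphi|.$$

For a nondecreasing function $q\not\equiv0$ put

$$m(x)=\inf_w\left\{|w-x|+\frac1{|q(w)|}\right\}.$$

This function has Lipschitz constant 1, and $m|q|\le1$.

**Lemma 2.1.** For every $K\ge1$ there are $\tau>0$ and $C$ with the following property. Let $|q|\le\tau$, and let $e\ge0$ be a Borel function with $\|e\|_*\le\tau$. Let $W_{j+1}=W_j+s_j\eta_j$, $0\le j<N$, be an adapted sequence with constants $s_j\in[1,2]$. Suppose that, with $E_j$ denoting conditional expectation given the past,

$$|E_j\eta_j-q(W_j)|\le e(W_j),\qquad |E_j\eta_j^2-2|\le\tau,\qquad E_j|\eta_j|^3\le K.$$

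Then $\sum_{j<N}E\varphi(W_j)\le C\|m\varphi\|_*$ for every Borel function $\varphi\ge0$.

**Proof.** Let $\nu=\sum_{j<N}P\{W_j\in\cdot\}$ and $\Lambda=\sup_x\nu([x-1,x+1])/m(x)$. Since $m\ge1/\tau$, the number $\Lambda$ is finite. Treating each unit interval separately, we get

$$\int\varphi\,d\nu\le\Lambda\|m\varphi\|_*.\tag{2.1}$$

It remains to bound $\Lambda$.

Fix $x_0$, and write $\rho=m(x_0)$ and $t=(x-x_0)/\rho$. Then $m(x)\le\rho(1+|t|)$. Choose $w$ with $|w-x_0|+1/|q(w)|\le2\rho$. By symmetry we may assume $q(w)>0$. The definition of $m$ also gives $|q(x_0-\rho/2)|\le2/\rho$. By monotonicity,

$$\rho q(x)\ge-2\quad(t\ge-\tfrac12),\qquad \rho q(x)\ge\tfrac12\quad(t\ge2).$$

Fix a function $\psi\in C^3$ as follows, writing $\chi(t)=1_{\{t>0\}}+\psi'(t)$. Let $\psi=0$ for $t\le-1/2$ and $\psi'(t)=(1+2t)^{10}$ on $[-1/2,2]$. On $[2,\infty)$ let $\chi$ be positive, satisfy $\chi'\ge-\chi/4$, and equal a multiple of $t^{-2}$ for large $t$. On $[-1/2,2]$ we have $\psi''\ge4\psi'\ge2\chi$. Hence

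$$\rho q(x)\chi(t)+s\psi''(t)\ge0\quad\text{for all }x\text{ and }s\in[1,2].\tag{2.2}$$

The function $\phi(x)=(x-x_0)_++\rho\psi(t)$ takes its values in $[0,C\rho]$. Put

$$J(x,v)=(x+v-x_0)_+-(x-x_0)_+-v1_{\{x>x_0\}}\ge0.$$

Then

$$\phi(x+v)-\phi(x)\ge J(x,v)1_{\{|v|\le\rho/2\}}+\chi(t)v+\frac{\psi''(t)v^2}{2\rho}-\frac{C|v|^3}{\rho^2(1+|t|)^3}.\tag{2.3}$$

For $|v|\le\rho(1+|t|)/2$ this is Taylor's formula for $\psi$. For larger $|v|$ the indicator vanishes and the last term dominates all the others.

Take $x=W_j$ and $v=s_j\eta_j$. By the Cauchy–Schwarz inequality $E_j|\eta_j|\ge1/K$, so $E_jv_\pm\ge1/(2K)-\tau$. Also $E_j(|v|;|v|>\rho/2)\le32K\tau^2$, and $J\ge v_\pm-|x-x_0|$, where the sign is determined by $x$. So, for small $\tau$, the first term in (2.3) has conditional mean at least $c_0=1/(8K)$ whenever $|x-x_0|\le c_0$. Using (2.2) and $1/\rho\le\tau$, we obtain

$$E_j\phi(W_{j+1})-\phi(W_j)\ge c_01_{\{|x-x_0|\le c_0\}}-\frac{Ce(x)}{(1+|t|)^2}-\frac{C\tau}{\rho(1+|t|)^3}.$$

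Take expectations, sum over $j$, and apply (2.1) to the last two terms. This yields

$$\nu([x_0-c_0,x_0+c_0])\le Cm(x_0)(1+\Lambda\tau).$$

An interval of length 2 is covered by a bounded number of such intervals, so $\Lambda\le C(1+\Lambda\tau)$. Choosing $\tau$ with $C\tau\le1/2$ completes the proof. ∎

We now turn to (1.2). Put $A=\{X_n\to0\}$ and $\gamma_*=1/(2\kappa-1)$.

**Theorem 2.1.** Suppose that

1. $g(0)=0$ and $g(x)\sim h(x)$ as $x\to0$, where $h$ is nondecreasing near $0$, continuous at $0$, and $h(0)=0$;
2. $|g(x)|/|x|^{\gamma_*}\to\infty$ as $x\to0$;
3. $E(z_n^2|\mathcal F_n)\to\sigma^2$ almost surely on $A$, for a constant $\sigma>0$;
4. $E(z_n^2;|z_n|>\varepsilon L_n|\mathcal F_n)\to0$ almost surely on $A$, for every $\varepsilon>0$.

Then, for every event $A'\subset A$,

$$\sup_x|P\{X_n\le x,\ A'\}-F_n(x)P(A')|\to0.$$

For $\kappa=1$, condition 2 says that $g'(0)=+\infty$. For $\kappa<1$ it also admits differentiable roots and some flat ones. Conditions 1 and 2 prescribe no form for $g$ and no relation between its two sides. We shall see that $L_n\to\infty$, so condition 4 holds if some conditional moment of order above 2 is bounded. The hypotheses of Theorem 2.1 in [9] imply conditions 1–4: there $z_n(X_n)-z_n(0)\to0$ in conditional mean square on $A$, and $z_n(0)$ has a converging variance and a bounded moment of order above 2.

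For the error bound put

$$\Delta_n=\sup_x|P\{X_n\le x,\ A\}-F_n(x)P(A)|,$$

$$\pi_n=P\{1_{\{|X_k|\le\delta\}}\ne1_A\text{ for some }k\ge\sqrt n\}.$$

The localization term $\pi_n$ is the probability that some late iterate gives a wrong indication of whether the limit is $0$. It is discussed in Remark 2.1. We write $\operatorname{osc}_I$ for the oscillation on an interval $I$, assumed measurable.

**Theorem 2.2.** Let conditions 1 and 2 hold with $h=g$. Suppose that

5. $g(X_n)+z_n=y_n(X_n)$, where the $y_n(\cdot)$ are i.i.d. copies of a jointly measurable random function $y(\cdot)$, each $y_n$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$, $Ey(x)=g(x)$, and $Ey(0)^2=\sigma^2>0$;
6. there are a random variable $B\ge1$ and a constant $K$ such that, for $x<x'$ in a fixed neighborhood of $0$,
$$|y(x)|\le B,\qquad EB^3\le K,\qquad E\big[B^2\operatorname{osc}_{[x,x']}y\big]\le K[g(x')-g(x)+x'-x].$$

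Then, for every sufficiently small $\delta$, there is $C$ such that

$$\Delta_n\le C\left(\frac1{L_n}+\frac{L_n^2}n+\ell_n\right)+\pi_n.\tag{2.4}$$

If moreover $P(A)>0$ and $g(2x)/g(x)$ is bounded near $0$, then there are $M,c,C$ such that, for large $n$,

$$\max_{n\le k\le Mn}\Delta_k\ge c\frac{L_n^2}n-C\left(\frac1{L_n}+\ell_n+\pi_n\right).\tag{2.5}$$

Condition 6 holds for additive noise with a finite third moment. It also holds for the discontinuous observations of an urn scheme (Section 3). The first term in (2.4) reflects the size of a step, and the second the lag of the process behind the changing law $F_n$. The third allows for the dependence of the noise on the state. For $\kappa=1$ it is negligible.

Before the proofs we normalize. Multiplying $g$ and $z_n$ by $\sqrt2/\sigma$, and dividing $a$ by the same number, changes neither $X_n$ nor $F_n$. So we assume $\sigma^2=2$. We take $\delta$ so small that on $[-\delta,\delta]$ the function $h$ is nondecreasing and, for $x\ne0$,

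$$\tfrac12\le g/h\le2,\qquad |g|,|h|\le1,\qquad |g(x)|\ge|x/a|^{\gamma_*}.$$

Let $\bar x$ be the point of $[-\delta,\delta]$ nearest to $x$. Extend $h$ by $h(x)=h(\bar x)$, and put $H(x)=\int_0^xh$. In the proofs, $\ell_n$, $L_n$ and $F_n$ are built from $e^{-H/a_n}$ on the whole line. Part (c) below shows that this is harmless. For a given $n$ we write

$$L=L_n,\quad s_k=\frac{a_k}{a_n},\quad U_k=\frac{X_k}{a_n},\quad q(u)=h(a_nu),\quad Q(u)=\int_0^uq.$$

Then $\int e^{-Q}=L$, and $s_k\in[1,2]$ for $n/2\le k\le n$.

**Lemma 2.2.** Under conditions 1 and 2:

(a) $L_n\to\infty$ and $L_n^2/n\to0$. For $k\le n$ we have $\ell_n\le\ell_k\le s_k\ell_n$, and hence $L_k\le L_n$.

(b) $Q(u)\ge|u|/L-1$ for all $u$, and $|q(u)|\ge1/(2L)$ for $|u|\ge2L$. On at least one of the intervals $[0,L/4]$ and $[-L/4,0]$ we have $|q|\le4/L$.

(c) The two definitions of $\ell_n$ are asymptotically equivalent. The two definitions of $F_n$ differ uniformly by $o(1)$, and by $O(1/n)$ if $g=h$ on $[-\delta,\delta]$.

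**Proof.** (a) Since $h$ is continuous at $0$, Fatou's lemma gives $L_n=\int e^{-H(a_nu)/a_n}du\to\infty$. With $b_n=\sqrt n\,a_n$ we have $b_n^{1+\gamma_*}=a^{\gamma_*}a_n$ and

$$L_n/\sqrt n=\int e^{-H(b_nu)/a_n}du.$$

By condition 2, $H(b_nu)/a_n\to\infty$ for each $u\ne0$. By convexity it eventually exceeds $|u|$ for all $|u|\ge1$. So the integral tends to $0$. The last assertion follows from $H(x/s)\le H(x)/s$ for $s\ge1$.

(b) Convexity gives

$$L\ge|u|\frac{1-e^{-Q(u)}}{Q(u)}\ge\frac{|u|}{1+Q(u)},\qquad |q(u)|\ge\frac{Q(u)}{|u|}.$$

This proves the first two claims. One half-line carries at least half of $\int e^{-Q}$. If it is the positive one, then $L/2\le L/4+1/q(L/4)$, and the other case is symmetric.

(c) Given $\varepsilon\le1/2$, we have $|G-H|\le\varepsilon H$ near $0$. There

$$|e^{-G/a_n}-e^{-H/a_n}|\le C\varepsilon e^{-H/(4a_n)},$$

and the integral of the right side is at most $C\varepsilon\ell_n$. The rest of the line contributes $O(e^{-c/a_n})$, whereas $\ell_n\ge a_n$ for large $n$. ∎

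**Lemma 2.3.** Let $r\ge2$, and let $\zeta\ge r$ be a stopping time such that $|X_k|\le\delta$ and $E(z_k^2|\mathcal F_k)\le K$ for $r\le k<\zeta$. Then, for $n\ge r$,

$$E(X_n^2;\zeta>n)\le(r\delta/n)^2+Cna_n^2.$$

**Proof.** For $|x|\le\delta$ we have $a_kxg(x)\ge x^2/k-a_k^2$. This is trivial if $x^2\le ka_k^2$, and otherwise it follows from $|g(x)|\ge|x/a|^{\gamma_*}$. So $v_k=E(X_k^2;\zeta>k)$ satisfies $v_{k+1}\le(1-2/k)v_k+Ca_k^2$. Hence $(k+1)^2v_{k+1}\le k^2v_k+Ck^2a_k^2$, and we sum over $k$. ∎

The next lemma is the main estimate.

**Lemma 2.4.** Let $y_k$ satisfy conditions 5 and 6 with mean $h$, and let $\delta$ be sufficiently small. For $1\le N\le n/2$ consider

$$X_{k+1}=X_k-a_ky_k(\bar X_k),\qquad n-N\le k<n,$$

where $X_{n-N}$ is independent of these $y_k$. Then, for large $n$,

$$\sup_x|P\{X_n\le x\}-F_n(x)|\le C\left(\frac1L+\ell_n+\frac{L^2}N\right)+P\left\{|U_{n-N}|\ge\frac N{4L}\right\}.$$

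Neither $C$ nor the threshold for $n$ depends on $N$ or on the initial distribution.

**Proof.** *Step 1: the backward chain.* Put $Y(u)=y(\overline{a_nu})$, so that $U_{k+1}=U_k-s_kY_k(U_k)$. For $j\in\mathbf Z$ let $\omega_j=\operatorname{osc}_{[j,j+1]}Y$. By condition 6, $EB^2\omega_j\le Kd_j$, where

$$0\le d_j\le q(j+1)-q(j)+a_n,\qquad \sum_jd_j=d:=h(\delta)-h(-\delta)+2\delta.$$

Note that $d\to0$ as $\delta\to0$. Since $|Y(u)^2-Y(0)^2|\le2B|Y(u)-Y(0)|$, we also have

$$|EY(u)^2-2|\le2K\min\{d,\ |q(u)|+a_n|u|\}.\tag{2.6}$$

Define

$$\omega(u)=\min\Big\{2B,\sum_{|j-u|\le3B}\omega_j\Big\},\qquad \eta^\pm(u)=Y(u)\pm\omega(u).$$

Then $\omega(u)$ bounds the oscillation of $Y$ on $[u-2B,u+2B]$. For any real $w$ and any $s\in[1,2]$,

$$w\le u+s\eta^-(u)\ \Longrightarrow\ w-sY(w)\le u\ \Longrightarrow\ w\le u+s\eta^+(u).$$

For $|w-u|\le2B$ this holds by the oscillation bound, and for other $w$ because $|sY|\le2B$.

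Let $\Psi_k$ be the distribution function of $U_k$. By independence,

$$E\Psi_k(u+s_k\eta^-(u))\le\Psi_{k+1}(u)\le E\Psi_k(u+s_k\eta^+(u)).$$

Put $\Phi_k(u)=F_k(a_nu)$, $D_k=\Psi_k-\Phi_k$ and

$$R(u)=\max_{\pm}\max_{n-N\le k<n}|E\Phi_k(u+s_k\eta^\pm(u))-\Phi_{k+1}(u)|.$$

For either choice of sign, let $W_0=u$ and $W_{j+1}=W_j+s_{n-1-j}\eta_j^\pm(W_j)$, where the $\eta_j^\pm$ are independent copies of $\eta^\pm$. Iterating the inequalities above, we get for the corresponding chain

$$\pm D_n(u)\le E|D_{n-N}(W_N)|+\sum_{j<N}ER(W_j).\tag{2.7}$$

We check the hypotheses of Lemma 2.1, with $e(u)=E\omega(u)$. We have $|q|\le d$, $|\eta^\pm|\le3B$, and

$$\|e\|_*\le\sum_jE(9B\omega_j)\le9Kd,\qquad |E\eta^\pm(u)^2-EY(u)^2|\le4EB\omega(u)\le4Kd.$$

Together with (2.6), this shows that the lemma applies for small $\delta$. So the sum in (2.7) is at most $C\|mR\|_*$.

*Step 2: the one-step errors.* The density $p_k$ of $\Phi_k$ is proportional to $e^{-Q/s_k}$. It satisfies

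$$p_k'=-qp_k/s_k,\qquad p_k\le p:=L^{-1}e^{-Q/2},$$

where the first formula defines $p_k'$ at every point. Lemma 2.2(b) gives

$$m\le4L,\qquad \|p\|_*\le C,\qquad \|up(u)\|_*\le CL.$$

The function $p$ changes by a bounded factor over a unit distance, $q$ is monotone, and $\int|q|p=4/L$. Therefore

$$\|qp\|_*\le C/L.\tag{2.8}$$

From $|m'|\le1$ and $m|q|\le1$ we get $|(mp)'|\le2p\le2/L$ almost everywhere. Summation by parts and (2.8) now give

$$\sum_jm(j)p(j)[q(j+1)-q(j)]\le C\sum_j|q(j)|p(j)\le C/L.\tag{2.9}$$

We bound $R$ by four terms $R_1,\dots,R_4$, none of which depends on $k$.

(i) Replacing $\eta^\pm(u)$ by $Y(u)$ costs at most

$$R_1(u)=2E\Big[\omega(u)\sup_{|w-u|\le6B}p(w)\Big].$$

If $u$ and $w$ are within $CB$ of $j$, the Lipschitz bounds for $m$ and $mp$ give $m(u)p(w)\le m(j)p(j)+CB/L$. Each $\omega_j$ affects at most $9B$ unit intervals. So, by (2.9) and $a_nL=\ell_n$,

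$$\|mR_1\|_*\le C\sum_jE\big[B\omega_j\big(m(j)p(j)+B/L\big)\big]\le C(1/L+\ell_n).$$

(ii) Expand $E\Phi_k(u+s_kY(u))-\Phi_k(u)$ to second order. The polynomial part is

$$s_kqp_k+\tfrac12s_k^2p_k'EY^2=s_kqp_k\big(1-\tfrac12EY^2\big).$$

By (2.6) its absolute value is at most $R_2=C(|q|+a_n|u|)|q|p$. Since $m|q|\le1$, we get $\|mR_2\|_*\le C(1/L+\ell_n)$.

(iii) The remainder of the expansion is at most $R_3=ET$, where

$$T(u)=\max_k\left|\int_0^{v}(v-t)[p_k'(u+t)-p_k'(u)]\,dt\right|,\qquad v=s_kY(u).$$

Put $\mu_j=\max_k\operatorname{osc}_{[j,j+1]}p_k'$, $\theta_j=\sup_{[j,j+1]}|qp|$ and $q_j=\sup_{[j,j+1]}|q|$. Then

$$\mu_j\le Cp(j)[q(j+1)-q(j)+q_j^2],\qquad m(j)q_j\le2.$$

So $\sum_jm(j)\mu_j\le C/L$ by (2.8) and (2.9). For $u\in[i,i+1]$ we have the two bounds

$$T(u)\le CB^2\sum_{|j-i|\le4B}\mu_j,\qquad T(u)\le CB\sum_{|j-i|\le4B}\theta_j+CB^2\theta_i.$$

If $m(i)\ge8B$ we use the first, noting that $m(u)\le3m(j)$ throughout the sum. Otherwise $m(u)\le9B$, and we use the second. Summing over $i$ gives $\|mT\|_*\le CB^3/L$. Hence $\|mR_3\|_*\le C/L$.

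(iv) It remains to bound $|\Phi_k-\Phi_{k+1}|$. For $\beta\in[1/2,1]$ let $p^\beta$ be the density proportional to $e^{-\beta Q}$. Up to sign, the derivative in $\beta$ of its distribution function at $u$ is the integral of $(Q-\int Qp^\beta)p^\beta$ over either half-line ending at $u$. By Lemma 2.2(b),

$$(1+Q(u))p^\beta(u)\le CL^{-1}e^{-|u|/(4L)}.$$

Since $|1/s_{k+1}-1/s_k|\le2/n$, we may take $R_4(u)=Cn^{-1}e^{-|u|/(4L)}$. Then $\|mR_4\|_*\le CL^2/n$.

Altogether, $\|mR\|_*\le C(1/L+\ell_n+L^2/n)$.

*Step 3: the initial term.* With $\operatorname{sgn}0=1$ we have

$$|W_{j+1}|\ge|W_j|+(W_{j+1}-W_j)\operatorname{sgn}W_j.$$

By Lemma 2.2(b), it follows that $|W_N|\ge N/(2L)-V+V'$. Here $V'$ is a sum of martingale differences with $EV'^2\le CN$, and

$$V=\frac1{2L}\#\{j<N:|W_j|<2L\}+2\sum_{j<N}e(W_j).$$

Lemma 2.1 and $m\le4L$ give $EV\le CL$. By Markov's and Chebyshev's inequalities,

$$P\{|W_N|<N/(4L)\}\le CL^2/N.$$

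The law $\Phi_{n-N}$ has absolute mean at most $CL$. So, for $|w|\ge N/(4L)$,

$$|D_{n-N}(w)|\le P\{|U_{n-N}|\ge N/(4L)\}+CL^2/N.$$

Inserting these bounds into (2.7) proves the lemma. ∎

**Proof of Theorem 2.1.** *Step 1: localization.* There are constants $\varepsilon_k\downarrow0$, $\varepsilon_k\le\min(\delta,1)$, such that almost surely on $A$, for all large $k$,

$$|X_k|\le\varepsilon_k,\qquad |E(z_k^2|\mathcal F_k)-2|\le\varepsilon_k,\qquad E(z_k^2;|z_k|>\varepsilon_kL_k|\mathcal F_k)\le\varepsilon_k.\tag{2.10}$$

To see this, choose increasing $k_j$ such that, with probability at most $2^{-j}$, the event $A$ occurs and the inequalities with $1/j$ in place of $\varepsilon_k$ fail for some $k\ge k_j$. Put $\varepsilon_k=1/j$ for $k_j\le k<k_{j+1}$, and use the Borel–Cantelli lemma.

Let $\zeta$ be the first $k\ge r$ at which (2.10) fails. As $r\to\infty$, the events $\{\zeta=\infty\}$ increase to $A$ up to a null set. So we may fix $r$ and assume $A'\subset\{\zeta=\infty\}$. Enlarge the space and the filtration by independent symmetric variables $\xi_k=\pm\sqrt2$. Put $\tilde z_k=z_k$ for $k<\zeta$ and $\tilde z_k=\xi_k$ for $k\ge\zeta$.

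*Step 2: tightness.* Let $n_0=\lceil n/2\rceil$, $T\ge1$ and $w_j=\sum_{n_0\le k<j}s_k\tilde z_k$. With probability at least $1-C/T$,

$$|w_n-w_j|\le TL+\frac{n-j}{8L}\quad\text{for all }n_0\le j\le n.\tag{2.11}$$

Indeed, Doob's inequality gives $E\max_{n-i\le j\le n}|w_n-w_j|^2\le Ci$. We apply this to the range $n-j\le TL^2$ and to the successive dyadic ranges beyond it, and obtain failure probabilities at most $C2^{-i}/T$, $i\ge0$.

Suppose that $\zeta=\infty$, that (2.11) holds, and that $U_n>2L$. Whenever $U_k>2L$ we have $g(X_k)\ge1/(4L)$. If $j\in[n_0,n)$ is the last index with $U_j\le2L$, then

$$U_n\le2L+2-\frac{n-j-1}{4L}+|w_n-w_j|\le(T+5)L.$$

If there is no such index, then $U_n\le U_{n_0}-(n-n_0)/(8L)+TL$. By Lemma 2.3,

$$P\{U_{n_0}>(n-n_0)/(8L),\ \zeta=\infty\}\le CL^2/n\to0.$$

The lower tail is handled in the same way. Thus

$$\limsup_nP\{|X_n|>(T+5)\ell_n,\ \zeta=\infty\}\le C/T.\tag{2.12}$$

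*Step 3: replacing $g$ by $h$.* Fix $T$ and put

$$N=\lceil TL^2\rceil=o(n),\qquad n_1=n-N,\qquad \Omega_n=\{\zeta>n_1,\ |U_{n_1}|<TL/4\}.$$

For a path $w$ on $[n_1,n]$ with $w_{n_1}=0$, let $S(u,w)$ be the value at time $n$ of the recursion

$$u_{k+1}=u_k-s_kq(u_k)-(w_{k+1}-w_k),\qquad u_{n_1}=u.$$

As usual for equations with a monotone drift, the solution is stable in the supremum norm:

$$|S(u,w)-S(u,w')|\le2\|w-w'\|+4.\tag{2.13}$$

To check this, consider $u_k-u_k'+w_k-w_k'$, which starts at $0$. When it exceeds $\|w-w'\|$ we have $u_k>u_k'$, so it cannot increase at the next step. In any case it increases by at most 4. So it never exceeds $\|w-w'\|+4$, and the lower bound is symmetric.

Now let

$$w_k=\sum_{n_1\le j<k}s_j\tilde z_j,\qquad v_k=\sum_{n_1\le j<k}s_j(g-h)(X_j).$$

On $\{\zeta=\infty\}$ we have $U_n=S(U_{n_1},w+v)$ and $\|v\|\le o(1)\sum_{n_1\le k<n}|g(X_k)|$, with a nonrandom $o(1)$.

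By Lemma 2.2(b) and symmetry, assume $q\le4/L$ on $[0,L/4]$. Then $(u-L/8)q(u)\ge L|q(u)|/8-1$ for all $u$. Since $1/2\le g/h\le2$, on $\{k<\zeta\}$ we get

$$E[(U_{k+1}-L/8)^2-(U_k-L/8)^2\,|\,\mathcal F_k]\le-\tfrac14L|g(X_k)|+C.$$

Summation yields

$$E\Big(\sum_{n_1\le k<\min(n,\zeta)}|g(X_k)|;\ \Omega_n\Big)\le CT^2L.$$

By (2.13), $[U_n-S(U_{n_1},w)]/L\to0$ in probability on $\Omega_n\cap\{\zeta=\infty\}$.

*Step 4: replacing the noise.* We use the martingale invariance principle [6]. It says that the polygonal partial sums of a martingale difference array converge in $C[0,1]$ to Brownian motion with variance $c$, provided the conditional Lindeberg condition holds and the accumulated conditional variances converge in probability to $ct$ for each $t$.

Interpolate $w_{n_1+j}/L$ linearly between the times $j/N$. Under a regular conditional distribution given $\mathcal F_{n_1}$, the $\tilde z_k$, $k\ge n_1$, are martingale differences. By (2.10), their variances and Lindeberg terms obey nonrandom bounds. Also $L_k\le L$, and $s_k\to1$ uniformly on $[n_1,n]$. Hence the Prokhorov distance between the conditional law of $w/L$ and the law of Brownian motion with variance $2T$ is almost surely bounded by a nonrandom sequence tending to $0$. Otherwise we could select one conditional law for each of infinitely many $n$ and contradict the invariance principle. The path $w'$ built from the $\xi_k$ alone has the same limit.

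By Strassen's theorem [15], two laws at Prokhorov distance less than $\varepsilon$ can be coupled so that the distance exceeds $\varepsilon$ with probability at most $\varepsilon$. Lemma 2.4 applies to $S(u,w')$, with $y(x)=h(x)+\xi$. Its last term vanishes for $|u|<TL/4$. Using (2.13) and the bound $1/L$ for the density of $\Phi_n$, we obtain on $\Omega_n$

$$\sup_u|P\{S(U_{n_1},w)\le u\,|\,\mathcal F_{n_1}\}-\Phi_n(u)|\le C/T+o(1).\tag{2.14}$$

Here $C$ does not depend on $T$, and $o(1)$ is nonrandom.

Finally, $P(A'|\mathcal F_{n_1})\to P(A'|\mathcal F_\infty)$ in mean. So, against $\mathcal F_\infty$-measurable variables bounded by 1, we may replace $1_{A'}$ by $P(A'|\mathcal F_{n_1})$ with a uniform error $o(1)$. Together with (2.14) and Step 3, this gives

$$\limsup_n\sup_x|P\{X_n\le x,\ A'\}-F_n(x)P(A')|\le C/T+\limsup_nP\{\zeta=\infty,\ \Omega_n^c\}.$$

By (2.12) at time $n_1$ and $\ell_{n_1}\le2\ell_n$, the right side tends to $0$ as $T\to\infty$. ∎

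**Proof of Theorem 2.2.** Take $N=\lfloor n/2\rfloor$. Let $\zeta$ be the first $k\ge\lceil\sqrt n\rceil$ with $|X_k|>\delta$, and put $A_n=\{\zeta>n-N\}$. Let $X'$ follow the recursion of Lemma 2.4 from $X'_{n-N}=X_{n-N}$. Outside an event of probability $\pi_n$,

$$1_A\big[1_{\{X_n\le x\}}-F_n(x)\big]=1_{A_n}\big[1_{\{X_n'\le x\}}-F_n(x)\big],$$

and the two sides never differ by more than 1. Apply Lemma 2.4 conditionally on $\mathcal F_{n-N}$. By Lemma 2.3,

$$P\{A_n,\ |U_{n-N}|\ge N/(4L)\}\le CL^2/n.$$

This proves (2.4).

For (2.5), let $A_n=\{|X_n|\le\delta\}$, and let $X'$ follow the same recursion from $X_n'=X_n$. Put

$$\Delta^*=\max_{n\le k\le Mn}\sup_x|P\{X_k'\le x,\ A_n\}-F_k(x)P(A_n)|.$$

As above, $\Delta^*\le\max_{n\le k\le Mn}\Delta_k+\pi_n+O(1/n)$.

By symmetry assume $h\le4/L$ on $[0,\ell_n/4]$. Let $\phi(x)=\phi_0(x/\ell_n)$, where $\phi_0\ge0$ is a fixed smooth nonzero function supported in $[1/8,1/4]$. Then $\int\phi\,dF_n\ge c_0:=e^{-1}\int\phi_0$. The doubling condition gives $H(2x)\le K'H(x)$ for all $x$, with a constant $K'$. So dividing the step size by $K'$ at least halves the width of the Gibbs law. By Lemma 2.2(b), there is therefore an integer $M$, independent of $n$, with $\int\phi\,dF_{Mn}\le c_0/2$.

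Put $\psi_k=a_k^2\phi''-a_kh\phi'$. For $k\ge n$, Taylor's formula and (2.6) give

$$E[\phi(X'_{k+1})-\phi(X_k');A_n]=E[\psi_k(X_k');A_n]+O\big(L^{-2}(L^{-1}+\ell_n)\big).$$

We have $\int\psi_k\,dF_k=0$, and the total variation of $\psi_k$ is at most $CL^{-2}$. So the first term on the right is at most $CL^{-2}\Delta^*$ in absolute value. Summing over $n\le k<Mn$, we obtain

$$\tfrac12c_0P(A_n)\le C\Delta^*+CnL^{-2}(\Delta^*+L^{-1}+\ell_n).$$

Since $L^2\le n$ for large $n$ and $P(A_n)\ge P(A)-\pi_n$, this yields (2.5). ∎

**Corollary 2.1.** Let $\kappa=1$, $g(0)=0$ and $P(A)>0$, and let (1.3) hold with any $\gamma\in(0,1)$. Under conditions 3 and 4, the conditional law of $n^{1/(1+\gamma)}X_n$ given $A$ converges to the law (1.4). If (1.3) is an equality near $0$ and conditions 5 and 6 hold, then the Kolmogorov distance to this law is

$$O\big(n^{-\min(\gamma,1-\gamma)/(1+\gamma)}+\pi_n\big).$$

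**Proof.** Take for $h$ the right side of (1.3). The rescaled Gibbs law built from $h$ is exponentially close to (1.4), and $L_n\asymp n^{\gamma/(1+\gamma)}$. Apply Theorems 2.1 and 2.2 and Lemma 2.2(c). ∎

**Remark 2.1.** If $X_n$ converges almost surely and $0$ is its only possible limit in $[-\delta,\delta]$, then $\pi_n\to0$. More can be said under global assumptions. Let $\kappa=1$ and $X_1$ be constant. Suppose that, for all $x$, $xg(x)\ge\alpha_0x^2$ with $2a\alpha_0>1$, and $Ey(x)^2\le K(1+x^2)$. Then

$$EX_{k+1}^2\le(1-2a\alpha_0/k+C/k^2)EX_k^2+C/k^2,$$

so $EX_k^2=O(1/k)$. The maximal inequality for nonnegative supermartingales gives

$$P\Big\{\sup_{k\ge r}|X_k|>\delta\Big\}\le\delta^{-2}\Big[EX_r^2+\sum_{k\ge r}a_k^2Ey_k(X_k)^2\Big]=O(1/r).$$

Hence $P(A)=1$ and $\pi_n=O(n^{-1/2})$. This is negligible in (2.4), because $1/L_n+L_n^2/n\ge n^{-1/3}$.

**Remark 2.2.** Condition 2 cannot be omitted. For $\kappa=1$, $g(x)=\alpha x$ and $2a\alpha>1$, the limiting variance of $\sqrt nX_n$ is $a^2\sigma^2/(2a\alpha-1)$, whereas $F_n$ predicts $a\sigma^2/(2\alpha)$. Nor can continuity at the root be omitted. If $g$ jumps on both sides of $0$, then $F_n$ has width of order $1/n$, and it cannot approximate the lattice distribution of an urn.

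Theorem 2.1 does not assert that a limit law exists. We now determine when it does. For small $t>0$ define $\lambda_\pm(t)>0$ by $G(\pm\lambda_\pm(t))=t$, and put $\lambda=\lambda_++\lambda_-$.

**Theorem 2.3.** Let conditions 1–4 hold and $P(A)>0$. The following are equivalent:

(i) for some constants $c_n>0$, the conditional law of $X_n/c_n$ given $A$ has a nondegenerate limit;

(ii) $\lambda$ is regularly varying at $0$, and $\lambda_+(t)/\lambda(t)$ has a limit $b_+\in[0,1]$ as $t\downarrow0$.

In this case the index of $\lambda$ is $1/(1+\gamma)$ for some $\gamma\in[0,\gamma_*]$. With $c_n=\lambda(\sigma^2a_n/2)$ and $b_-=1-b_+$, the limit has a density proportional to

$$\exp\{-(|x|/b_\pm)^{1+\gamma}\},\qquad \pm x>0.\tag{2.15}$$

The density vanishes on a half-line for which $b_\pm=0$.

**Proof.** Normalize as before. The two inverse branches of $H$ are concave, and $G\sim H$. So these branches are asymptotically equivalent to $\lambda_\pm$, and we use them instead. By Theorem 2.1 it suffices to study the densities

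$$f_n=\theta_ne^{-V_n},\qquad \theta_n=c_n/\ell_n,\qquad V_n(x)=H(c_nx)/a_n.$$

Assume (i). The laws $F_n(\ell_n\,\cdot)$ are tight and have densities at most 1. Hence $\theta_n$ is bounded away from $0$ and $\infty$. Each $f_n$ is monotone on either half-line, so weak convergence implies that $f_n$ converges almost everywhere. By Lemma 2.2(b), for small $x>0$,

$$\theta_ne^{-Cx}\le\max\{f_n(x),f_n(-x)\}\le\theta_n.\tag{2.16}$$

Letting $n\to\infty$ and then $x\downarrow0$, we see that $\theta_n$ converges. So $V_n$ converges almost everywhere to a function $V$ with values in $[0,\infty]$.

On each half-line $V(x)/|x|$ is nondecreasing in $|x|$. Hence $\{V=t\}$ is a null set for every $t>0$. The intervals $\{V_n\le t\}$ are uniformly bounded, by Lemma 2.2(b). By dominated convergence, the lengths $\lambda_\pm(ta_n)/c_n$ of their two parts have finite limits. The sum of these limits is positive by (2.16).

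Thus $\lambda(ta_n)/\lambda(a_n)$ has a positive finite limit for every $t>0$, and $\lambda_+(a_n)/\lambda(a_n)$ converges. Since $a_{n+1}/a_n\to1$ and $\lambda_\pm$ are concave, the same limits hold along a continuous parameter. This is (ii). The range of the index follows from $\lambda(t)/t\to\infty$ and $\lambda(t)=o(t^{1/(1+\gamma_*)})$.

Conversely, assume (ii) and take $c_n=\lambda(a_n)$. Then $\lambda_\pm(ta_n)/c_n\to b_\pm t^{1/(1+\gamma)}$. Therefore $V_n(x)\to(|x|/b_\pm)^{1+\gamma}$ for $\pm x>0$. By convexity $V_n(x)\ge|x|$ for $|x|\ge1$, and dominated convergence gives (2.15). ∎

The endpoints occur. For $\kappa=1$, the function $g(x)\sim\operatorname{sgn}x/\ln(1/|x|)$ gives a Laplace limit on the scale $(\ln n)/n$. The function $g(x)\sim x\ln(1/|x|)$ gives a normal limit on the scale $(n\ln n)^{-1/2}$.

## 3 EXACT ERROR ORDERS IN URN SCHEMES AND TECHNOLOGICAL DYNAMICS

We return to (1.1). Let $f(\theta)=\theta\in(0,1)$. Then $X_n=Z_n-\theta$ obeys (1.2) with $a_n=1/n$ and

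$$y_n(x)=\theta+x-1_{\{\tau_n<f(\theta+x)\}},\qquad g(x)=\theta+x-f(\theta+x),\qquad \sigma^2=\theta(1-\theta).$$

Put $\rho_n=1/(n\ell_n)+n\ell_n^2$.

**Theorem 3.1.** Let $f$ be continuous at $\theta$ and nonincreasing near $\theta$, with $f'(\theta)=-\infty$.

(a) Conditions 1–6 hold, with $h=g$.

(b) If also $(x-\theta)(f(x)-\theta)\le0$ on $[0,1]$, then $Z_n\to\theta$ almost surely and, for large $n$,
$$\frac c{n\ell_n}\le\sup_x|P\{Z_n-\theta\le x\}-F_n(x)|\le C\rho_n.$$

(c) If, in addition to the hypothesis of (b), $g(2x)/g(x)$ is bounded near $0$, then for some $M$ and all large $n$,
$$c\rho_n\le\max_{n\le k\le Mn}\Delta_k\le C\rho_n.$$

**Proof.** (a) The noise is bounded, and its conditional variance $f(Z_n)[1-f(Z_n)]$ tends to $\sigma^2$ on $A$. Near $0$ the function $y$ is nondecreasing. So $E\operatorname{osc}_{[x,x']}y=g(x')-g(x)$, and condition 6 holds with $B=1$. The other conditions are immediate.

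(b) Here $xg(x)\ge x^2$, so Remark 2.1 applies. The upper bound follows from (2.4). By Lemma 2.2, the density of $F_n$ is at least $c/\ell_n$ on an interval of length $c\ell_n$, and $n\ell_n\to\infty$. The variable $Z_n$ lives on a lattice with spacing $1/(n-1)$. So some gap of this lattice has $F_n$-measure at least $c/(n\ell_n)$, which gives the lower bound.

(c) By Lemma 2.2(a), $\rho_k\le C\rho_n$ for $n\le k\le Mn$. Both $\ell_n$ and $\pi_n$ are $o(1/L_n)$. Hence (2.5) gives

$$\max_{n\le k\le Mn}\Delta_k\ge cn\ell_n^2-C/(n\ell_n).$$

Combining this with the lower bound in (b) proves the claim. ∎

As an application, suppose that the prices of the two technologies coincide when their shares are equal. Suppose that near this point the buyers' preferences produce

$$f(\tfrac12+x)=\begin{cases}\frac12-\alpha_1x^{\gamma_1},&x\ge0,\\ \frac12+\alpha_2|x|^{\gamma_2},&x<0,\end{cases}\qquad \alpha_i>0,\quad 0<\gamma_i<1.$$

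If $\gamma_1=\gamma_2=\gamma$, the conditional limit (1.4) holds with $a\sigma^2=1/4$. The restriction $\gamma>1/2$ in [9] is not needed. Under the hypothesis of Theorem 3.1(b), the largest error of the Gibbs approximation over $n\le k\le Mn$ has exact order

$$n^{-\gamma/(1+\gamma)}\quad\text{for }\gamma\le\tfrac12,\qquad n^{-(1-\gamma)/(1+\gamma)}\quad\text{for }\gamma\ge\tfrac12.$$

So the value $\gamma=1/2$ plays no role in the existence of the limit, but it separates two regimes of accuracy. Below it the discreteness of the purchases dominates, and above it the lag dominates. The best order, $n^{-1/3}$, is attained at $\gamma=1/2$.

If $\gamma_1>\gamma_2$, then $b_+=1$ in Theorem 2.3. Given $Z_n\to1/2$, the limit of $n^{1/(1+\gamma_1)}(Z_n-1/2)$ is concentrated on the positive half-line. The shares become equal, and yet the first technology is ahead with conditional probability tending to one.

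## 4 CONCLUSIONS

Under conditions 1–4, one formula describes the error of the Robbins–Monro procedure at a root, whatever the shape of the singularity and whether or not a limit law exists. The laws found by Kaniovski and Pflug, completed by the endpoint exponents and the one-sided cases, are the only possible limits for steps $a/n$ in this class. Regular variation and a balance between the two sides characterize their occurrence.

Under conditions 5 and 6 the approximation has an error bound with no logarithmic factor, and urn schemes show that both of its main terms are needed. The lower bound for the lag term is proved for the maximum over a block of indices, not for each index. The arguments use the order of the real line, and they do not cover several dimensions or a jump at the root.
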